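\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\def\R{{\mathbb{R}}}
\def\D{{\mathcal{D}}}
\def\J{{\mathcal{J}}}
\def\dd{{\rm d}}

\begin{document}
\title{Obstructions to Higher Order Generalizations of the Concavity of R\'enyi Entropy Power}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Along the equation $u_t=\Delta u^p$ in $\R^n$, with $p\ge 1-1/n$ and $p>n/(n+2)$, the R\'enyi entropy power $N$ of Savar\'e--Toscani satisfies the isoperimetric inequality $N'\ge\gamma$ and the concavity inequality $N''\le0$.
We prove that it satisfies no other autonomous differential inequality, of any order and in any dimension, when
$p>p_*=(74+\sqrt{865})/87=1.1886\ldots$.
Precisely, every vector $(a_0,\ldots,a_k)$ with $a_0>0$, $a_1>\gamma$, $a_2<0$ is a value of $(N,N',\ldots,N^{(k)})$ for a smooth positive solution. The same holds for $p=1-1/n$ if $n\ge4$.
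In dimension one the threshold $p_*$ is exact: for $1/3<p\le p_*$, $p\ne1$, and smooth positive data with standard tails, the R\'enyi entropy has a positive third derivative.
Finally, for all $n$ and all $p>n/(n+2)$, $p\neq1$, the derivatives of $N$ above a fixed order, independent of $n$ and $p$, can be prescribed arbitrarily.
\end{abstract}

\section{Introduction}

For a probability density $f$ on $\R^n$ and $p>0$, $p\ne1$, the {\em R\'enyi entropy} and the {\em R\'enyi entropy power} with parameter $\mu$ are
\begin{equation}\label{eq-def}
H_p(f)=\frac1{1-p}\log\int_{\R^n}f^p\,\dd x,\qquad N_{p,\mu}(f)=\exp\Big(\frac\mu nH_p(f)\Big).
\end{equation}
We regard them as functions of time along the {\em nonlinear heat equation}
\begin{equation}\label{eq-heat}
\partial_tu=\Delta u^p,\qquad u(\cdot,0)=f.
\end{equation}
Unless stated otherwise, we assume that $p>n/(n+2)$ and $p\neq1$. Then the Barenblatt solution of \eqref{eq-heat}, which starts from a unit point mass, has finite entropy. Put
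$$\mu_0=2+n(p-1),\qquad N=N_{p,\mu_0}.$$
Along the Barenblatt solution, $N=\gamma t$ with a constant $\gamma=\gamma(n,p)>0$.

In the Shannon case $p=1$, the concavity of $N$ is due to Costa~\cite{Costa}. Savar\'e--Toscani~\cite{ST} proved that
\begin{equation}\label{eq-ST}
N'\ge\gamma\quad\hbox{and}\quad N''\le0\qquad\hbox{if }p\ge1-\tfrac1n.
\end{equation}
For this range of $p$ and data with finite second moment, see \cite[Theorem 1]{DT}. The first inequality is the isoperimetric inequality for R\'enyi entropy. The second is the {\em concavity of R\'enyi entropy power (CREP)}. Guo--Yuan--Gao~\cite{GYG} used a systematic integration by parts procedure to obtain conditions on $(n,p,\mu)$ under which $N_{p,\mu}$ is concave.

How far can such generalizations go? In the range of \eqref{eq-ST} the parameter $\mu$ leaves no room, since $N_{p,\mu}=N^{\mu/\mu_0}$ is concave for $0<\mu\le\mu_0$ and the Barenblatt solution excludes $\mu>\mu_0$. What remains is to look for other relations among the derivatives of $H_p$. For $p=1$ there are several. Cheng--Geng~\cite{CG} determined the signs of the third and fourth derivatives for $n=1$. The third derivative is nonnegative for $n\le4$~\cite{GYG2}, and the first derivative is log-convex for $n=1$~\cite{LNW}. On the other hand, complete monotonicity of the first derivative was recently disproved~\cite{GS,Zou1,Zou2}. For the nonlinear equation, Dolbeault--Toscani~\cite[Section 1]{DT} asked whether the sequence of inequalities continues beyond the CREP.

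We answer this question in every dimension for
\begin{equation}\label{eq-pstar}
p>p_*=\frac{74+\sqrt{865}}{87}=1.1886\ldots,
\end{equation}
by computing the set of values of $(N,N',\ldots,N^{(k)})$ for every $k$. These values are subject to no restriction other than $N>0$ and the strict form of \eqref{eq-ST}. So no further constraints, parameters or derivatives can lead the procedure of \cite{GYG}, or any other method, to a relation among these derivatives that holds for all solutions and is not already implied by \eqref{eq-ST}. The same conclusion holds at the endpoint $p=1-1/n$ when $n\ge4$.

For $n=1$ the number $p_*$ is best possible, because we prove that $H_p'''>0$ for $1/3<p\le p_*$, for the class of smooth data defined in section \ref{sec-not}. For $n\ge2$ we do not determine the exact set of exponents. We do show that, for all $n$ and $p$, the derivatives above a fixed order are unrestricted.

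Section 2 reduces the problem to finding one periodic function on which a certain differential form has negative mean. Section 3 states the main theorems, constructs these functions, and proves the third order inequality. Section 4 concludes.

\section{Proof Procedure}

\subsection{Notations}\label{sec-not}

Let $\D$ be the set of smooth positive functions $f$ on $\R^n$ such that, outside some ball and for some $A,\beta>0$,
$$f(x)=Ae^{-\beta|x|}\ \hbox{ if }p>1,\qquad f(x)=A|x|^{-2/(1-p)}\ \hbox{ if }p<1.$$
The second tail is that of the Barenblatt solution. For $f\in\D$, the functions $(1+|x|^2)f$ and $f^p$ are integrable. Our object is the set
$$\J_k=\Big\{(N,N',\ldots,N^{(k)})\big|_{t=0}\ :\ f\in\D,\ \int f=1\Big\}\subset\R^{k+1}.$$

Put $D_0[u]=u^p$ and $D_1[u]=p^2u^{2p-3}|\nabla u|^2$. For $k\ge1$, let $D_{k+1}[u]$ be $-\partial_tD_k[u]$, with the time derivatives eliminated by \eqref{eq-heat}. By induction, $D_k[u]$ is $u^{p+k(p-1)}$ times a polynomial in the quotients $\partial^\alpha u/u$. All monomials of this polynomial have total order $2k$, and its coefficients are polynomials in $p$. In particular,
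\begin{equation}\label{eq-scale}
D_k[Af(\cdot/L)]=A^p(A^{p-1}L^{-2})^k\,D_k[f](\cdot/L).
\end{equation}
We write
$$I_k(f)=\int_{\R^n}D_k[f]\,\dd x,\qquad \Psi_k(f)=\Big(\int f,\ I_0(f),\ldots,I_k(f)\Big).$$

A {\em profile} is a smooth positive function $g$ on $\R^n$ that is periodic with respect to a cubic lattice. The mean of $D_k[g]$ over a period is denoted by $\bar I_k(g)$. For $k\ge1$, we say that {\em order $k$ fails at $(n,p)$} if $\bar I_k(g)<0$ for some profile $g$. This definition makes sense for all $p>0$, including $p=1$.

The quadratic part of $D_k[1+s\phi]$ is obtained by differentiating $p^2|\nabla\phi|^2$ along $\phi_t=p\Delta\phi$. Hence, for $k\ge1$ and $\phi$ compactly supported or periodic,
\begin{equation}\label{eq-quad}
\int D_k[1+s\phi]=s^2p^2(2p)^{k-1}\int\phi\,(-\Delta)^k\phi+O(s^3).
\end{equation}
So there is always a profile with $\bar I_k(g)>0$.

\subsection{The proof procedure}

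The procedure has four steps. The lemmas are proved in sections \ref{sec-reg}--\ref{sec-two}.

In step 1, we express the derivatives of $N$ through the integrals $I_k$.

\begin{lemma}\label{lm-reg}
Let $f\in\D$ and $\ell=f^{(p-1)/2}$. The solution of \eqref{eq-heat} is smooth on $\R^n\times[0,\infty)$. On each bounded time interval,
$$C^{-1}f\le u\le Cf,\qquad |\partial^\alpha_x u|\le C_\alpha f\ell^{-|\alpha|}.$$
\end{lemma}

Thus $|D_k[u]|\le C_kf^p$, and we may differentiate under the integral sign. The fluxes in the integrations by parts below are $O(|x|f^p)=o(|x|^{1-n})$, so there are no boundary terms. We obtain
$$I_0'=-(p-1)I_1,\qquad I_k'=-I_{k+1}\quad(k\ge1),$$
and, with $P=\frac p{p-1}u^{p-1}$, the identities of \cite[Section V]{ST}:
\begin{equation}\label{eq-I12}
I_1=-\int u^p\Delta P,\qquad I_2=2\int u^p\big(|\nabla^2P|^2+(p-1)(\Delta P)^2\big).
\end{equation}
Put $\nu=\mu_0/n$, $X=I_0I_2/I_1^2$ and $X_0=2(p-1+1/n)$. Then
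\begin{equation}\label{eq-N}
N=I_0^{-\nu/(p-1)},\qquad N'=\nu N\frac{I_1}{I_0},\qquad NN''=\frac{(N')^2}{\nu}(X_0-X).
\end{equation}
In general, $N^{(k)}$ is $(-1)^{k-1}\nu NI_k/I_0$ plus a smooth function of $I_0,\ldots,I_{k-1}$. Therefore $(I_0,\ldots,I_k)\mapsto(N,\ldots,N^{(k)})$ is a triangular diffeomorphism of $(0,\infty)\times\R^k$.

In step 2, we change one derivative while keeping the mass and all lower derivatives fixed.

\begin{lemma}\label{lm-ins}
Let $k\ge1$.

{\rm(a)} The set $\Psi_k(\D)$ is open in $\R^{k+2}$. Consequently $\J_k$ is open.

{\rm(b)} For every $f\in\D$, every profile $g$ and every $\tau>0$, there is $\tilde f\in\D$ with
$$\Psi_k(\tilde f)=\Psi_k(f)+(0,\ldots,0,\tau\bar I_k(g)).$$
\end{lemma}

In step 3, we determine the derivatives up to order two. Let
$$\Omega=(0,\infty)\times(\gamma,\infty)\times(-\infty,0).$$

\begin{lemma}\label{lm-two}
If $p\ge1-1/n$, then $\J_2=\Omega$.
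\end{lemma}

In step 4, we look for an order that fails. This is done in section 3, with the help of the following rules.

\begin{lemma}\label{lm-fail}
{\rm(a)} Let $p>0$. If order $k$ fails at $(n,p)$, then so does order $k+1$. Moreover, order $k$ fails at $(n+1,p)$, and at $(n,p')$ for all $p'$ near $p$.

{\rm(b)} If $I_k<0$ at some time for a solution with datum in $\D$, then order $k$ fails at $(n,p)$.
\end{lemma}

The steps combine into the following criterion.

\begin{theorem}\label{th-proc}
If order $k$ fails at $(n,p)$, then $\J_m=\J_{k-1}\times\R^{m-k+1}$ for all $m\ge k$. In particular, if $p\ge1-1/n$ and order three fails, then $\J_m=\Omega\times\R^{m-2}$ for all $m\ge2$.
\end{theorem}
\begin{proof}
Let $m\ge k$. By Lemma \ref{lm-fail}(a) and \eqref{eq-quad}, $\bar I_m$ takes both signs. By Lemma \ref{lm-ins}(b), we can give $I_m$ any real value without changing $\Psi_{m-1}$. By step 1, this means $\J_m=\J_{m-1}\times\R$. The last assertion follows from Lemma \ref{lm-two}.
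\end{proof}

\subsection{Proofs of Lemmas \ref{lm-reg} and \ref{lm-fail}}\label{sec-reg}

\begin{proof}[Proof of Lemma \ref{lm-reg}]
We use the existence theorem and the comparison principle for \eqref{eq-heat}, for which see \cite{Vaz} if $p>1$ and \cite{HP} if $p<1$.

Let $p>1$. Since $\Delta f^p\ge-Cf$, the function $e^{-Ct}f$ is a subsolution. Let $M=\max f$, and choose $B$ with $f\le Be^{-\beta|x|}$. For every unit vector $e$, the function
$$\min\{M,\ B\exp(p^2\beta^2M^{p-1}t-\beta x\cdot e)\}$$
is a supersolution lying above $f$ at $t=0$. Taking the infimum over $e$ gives $u\le Cf$ on bounded time intervals.

Let $p<1$. For suitable choices of $t_0,b>0$, the Barenblatt solutions
$$\Big(\frac{2p\mu_0}{1-p}\cdot\frac{t+t_0}{|x|^2+b(t+t_0)^{2/\mu_0}}\Big)^{1/(1-p)}$$
lie above or below $f$ at $t=0$. This again gives $C^{-1}f\le u\le Cf$.

Now fix $x_0$ and put $U(y,t)=u(x_0+\ell(x_0)y,t)/f(x_0)$. This function also solves $U_t=\Delta U^p$. On a ball $|y|\le r_0$, it lies between two positive constants, and $U(\cdot,0)$ is bounded in every $C^m$. The radius and all these bounds are independent of $x_0$. The equation is uniformly parabolic there, and the local estimates up to the initial time \cite{LSU} bound all derivatives of $U$ at $y=0$.
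\end{proof}

\begin{proof}[Proof of Lemma \ref{lm-fail}]
(a) The periodic solution $g_t$ with datum $g$ stays between $\min g$ and $\max g$. The equation is thus uniformly parabolic, and $g_t$ converges to a constant in $C^\infty$. Hence $\bar I_k(g)=\int_0^\infty\bar I_{k+1}(g_t)\,\dd t$, which proves the first claim. For the others, add a variable on which $g$ does not depend, or use the continuity of $\bar I_k(g)$ in $p$.

(b) Let $u$ be the solution at the given time. For large $R$, let $A$ and $\ell$ be the values of $f$ and $f^{(p-1)/2}$ on $|x|=R$. Let $\chi$ be a smooth function with values in $[0,1]$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Put
$$g=A+\chi\big((|x|-R)/\ell\big)(u-A).$$
We have $\ell=O(R)$, and $f$ is comparable to $A$ on the shell $R\le|x|\le R+\ell$. By Lemma \ref{lm-reg}, $|D_k[g]|\le Cf^p$ on this shell, with $C$ independent of $R$. Beyond the shell, $g$ is constant and $D_k[g]=0$. So $\int D_k[g]\to I_k(u)<0$ as $R\to\infty$. Restrict $g$ to a large cube and extend it periodically.
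\end{proof}

\subsection{Proof of Lemma \ref{lm-ins}}\label{sec-ins}

(a) We claim that the differential of $\Psi_k$ at any $f\in\D$ maps $C_c^\infty(\R^n)$ onto $\R^{k+2}$. If not, there is a nontrivial relation
\begin{equation}\label{eq-EL}
c_{-1}+\sum_{j=0}^kc_jE_j[f]=0\quad\hbox{on }\R^n,
\end{equation}
where $E_j$ is the Euler--Lagrange expression of $I_j$. Since $E_0[f]=pf^{p-1}$ is not constant, there is a largest $m\ge1$ with $c_m\neq0$.

The expression $E_m[f]$ is $f^{(m+1)(p-1)}$ times a polynomial in the $\partial^\alpha f/f$ whose monomials have total order $2m$. Derivatives of order $2m$ can only occur in the linear part of this polynomial. By \eqref{eq-quad}, that part is $2p^2(2p)^{m-1}(-\Delta)^mf/f$. So \eqref{eq-EL} is an elliptic equation of order $2m$, analytic in its arguments for $f>0$. Smooth solutions of analytic elliptic equations are real analytic \cite{Morrey}. Continuing the tail of $f$ along the first coordinate axis, we get for all real $r$
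$$f(re_1)=Ae^{-\beta r}\ \hbox{ if }p>1,\qquad f(re_1)^{p-1}=A^{p-1}r^2\ \hbox{ if }p<1.$$
Both contradict the boundedness of $f$, and the claim follows.

Hence there are $\phi_1,\ldots,\phi_{k+2}\in C_c^\infty$ for which
\begin{equation}\label{eq-chart}
s\longmapsto\Psi_k\Big(f+\sum_is_i\phi_i\Big)-\Psi_k(f)
\end{equation}
is a diffeomorphism between neighborhoods of $0$. This proves (a).

(b) We insert many small periods of $g$ far out in the tail of $f$. Let $|x_0|\to\infty$, and put
$$A=f(x_0),\qquad \ell=A^{(p-1)/2},\qquad w=\omega_nA^p\ell^n,$$
where $\omega_n$ is the volume of the unit ball. Since $p>n/(n+2)$, we have $w\to0$. Define $\delta$ and $R$ by
$$\delta^{2k-1/2}=w/\tau,\qquad (R\delta)^n=\delta^{1/2}.$$
Then $\delta\to0$, $R\to\infty$ and $R\delta\to0$. With $\chi$ as in section \ref{sec-reg}, put
$$g_R(z)=1+\chi(|z|-R)(g(z)-1),\qquad \hat f(x)=f(x)\,g_R\Big(\frac{x-x_0}{\ell\delta}\Big).$$
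The function $\hat f$ belongs to $\D$. It equals $f$ outside the ball $Q$ with center $x_0$ and radius $\ell\delta(R+1)=o(|x_0|)$.

The function $F(z)=f(x_0+\ell\delta z)/A$ satisfies $\|F-1\|_{C^m(|z|\le R+1)}\to0$ for every $m$. The functions $g_R$ are bounded in every $C^m$ and bounded away from zero, uniformly in $R$. By \eqref{eq-scale}, for $0\le j\le k$,
\begin{align*}
\int_QD_j[\hat f]\,\dd x&=A^p\ell^n\delta^{n-2j}\int_{|z|\le R+1}D_j[Fg_R]\,\dd z\\
&=w(R\delta)^n\delta^{-2j}\big(\bar I_j(g)+o(1)\big)
=\tau\delta^{2(k-j)}\big(\bar I_j(g)+o(1)\big).
\end{align*}
The integrals of $f$, $\hat f$ and $|D_j[f]|$ over $Q$ tend to zero. Therefore
\begin{equation}\label{eq-approx}
\Psi_k(\hat f)=\Psi_k(f)+(0,\ldots,0,\tau\bar I_k(g))+o(1).
\end{equation}
For large $|x_0|$, the ball $Q$ is disjoint from the supports of the $\phi_i$. Adding $\sum s_i\phi_i$ to $\hat f$ then changes $\Psi_k$ by exactly the vector \eqref{eq-chart}. Choose $s$ so that this vector cancels the error in \eqref{eq-approx}. \qed

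\subsection{Proof of Lemma \ref{lm-two}}\label{sec-two}

Since $\J_2$ is open, \eqref{eq-ST} gives $\J_2\subset\Omega$.

For $f\in\D$, let $S(f)$ be the value of $N'(0)$ for the datum $f/\int f$. Both $S$ and $X$ are invariant under $f\mapsto Af(\cdot/L)$. A mass preserving dilation gives $N$ any positive value. By Lemma \ref{lm-ins}(b) and \eqref{eq-quad}, $X$ can be increased by any amount with the mass, $N$ and $N'$ fixed. In view of \eqref{eq-N}, it suffices to find, for each $a_1>\gamma$, functions $f\in\D$ with $S(f)=a_1$ and with $X(f)$ arbitrarily close to $X_0$.

Consider the Barenblatt functions
$$B_r(x)=(r^2-|x|^2)_+^{1/(p-1)}\ \hbox{ if }p>1,\qquad B_r(x)=(r^2+|x|^2)^{1/(p-1)}\ \hbox{ if }p<1.$$
Define $I_1(B_r)$ and $I_2(B_r)$ by \eqref{eq-I12}, integrating over $\{B_r>0\}$. On this set $\nabla^2P=-(\theta/n)\,{\rm Id}$ with $\theta=2np/|p-1|$. So $I_1=\theta I_0$ and $I_2=X_0\theta^2I_0$ for every $r$. By scaling, $I_0(B_r)$ is proportional to $(\int B_r)^\kappa$, where $\kappa=1+2(p-1)/\mu_0>0$.

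Take positive masses $M_1,\ldots,M_J$ with sum one, and choose $r_j$ with $\int B_{r_j}=M_j$. The vector $\sum_j\Psi_2(B_{r_j})$ yields the values
\begin{equation}\label{eq-multi}
X=X_0,\qquad S=\gamma\Big(\sum_jM_j^\kappa\Big)^{-\nu/(p-1)}.
\end{equation}
We construct $f_\delta\in\D$ for which $X$ and $S$ tend to these values as $\delta\to0$.

{\bf Case 1:} $p>1$. Choose centers $x_j$ far apart. Let $\psi\ge0$ be smooth with $\psi(s)=s_+$ for $|s|\ge1$. Let $\omega>0$ be smooth with $\omega(x)=e^{-|x|}$ for $|x|\ge1$. Put
$$f_\delta=v^{1/(p-1)},\qquad v=\delta\omega+\sum_j\delta\,\psi\Big(\frac{r_j^2-|x-x_j|^2}{\delta}\Big).$$
The layers $\big|r_j^2-|x-x_j|^2\big|\le\delta$ have volume $O(\delta)$. In them, $v=O(\delta)$ and $\nabla^2v=O(1/\delta)$, so they contribute $O(\delta^{1/(p-1)})$ to \eqref{eq-I12}. Off the layers, $\nabla^2v$ is $-2\,{\rm Id}+O(\delta)$ inside the balls and $O(\delta)$ outside. Hence $\Psi_2(f_\delta)\to\sum_j\Psi_2(B_{r_j})$.

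{\bf Case 2:} $p<1$. Choose distinct points $x_j$ in the open unit ball. Let $V$ be a smooth function, positive away from these points, with $V=|x-x_j|^2$ near $x_j$ and $V=|x|^2$ for $|x|\ge1$. Let $\zeta\ge0$ be smooth, with small support and equal to $1$ near $0$. Put
\begin{equation}\label{eq-fast}
f_\delta=\delta^{\mu_0/(1-p)}\Big(V+\delta^2\sum_jr_j^2\zeta(x-x_j)\Big)^{1/(p-1)}.
\end{equation}
On a fixed small ball around $x_j$ we have $f_\delta=\delta^{-n}B_{r_j}((x-x_j)/\delta)$. For $k=0,1,2$, with $I_1,I_2$ computed by \eqref{eq-I12}, this ball contributes
$$\delta^{n(1-p)-k\mu_0}\big(I_k(B_{r_j})+o(1)\big)$$
to $I_k(f_\delta)$. The complement of these balls contributes
\begin{equation}\label{eq-outer}
O\big(\delta^{p\mu_0/(1-p)-k\mu_0}\big).
\end{equation}
This is negligible, because $\frac{p\mu_0}{1-p}-n(1-p)=\frac{(n+2)p-n}{1-p}>0$. Also $\int f_\delta\to1$. Hence $\Psi_2(\delta^nf_\delta(\delta\,\cdot))\to\sum_j\Psi_2(B_{r_j})$.

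In both cases, $S(f_\delta)$ is continuous in $(M_j)$, and the convergence is uniform on compact subsets of the open simplex. The value of $S$ in \eqref{eq-multi} tends to $\gamma$ at a vertex of the simplex and equals $\gamma J^{2/n}$ at its center. Choose $J$ with $\gamma J^{2/n}>a_1$. For all small $\delta$, the intermediate value theorem on a fixed segment of the open simplex gives masses with $S(f_\delta)=a_1$. For these masses $X(f_\delta)\to X_0$. \qed

\section{The differential inequalities of R\'enyi entropy power}

Recall that $p>n/(n+2)$, that $p\ne1$, and that $p_*$ is defined in \eqref{eq-pstar}. The following is our main result.

\begin{theorem}\label{th-main}
Assume either that $n\ge1$ and $p>p_*$, or that $n\ge4$ and $1-\frac1n\le p<1-\frac1n+\delta_n$, where $\delta_n>0$ is a sufficiently small constant. Then, for every $k\ge2$,
\begin{equation}\label{eq-main}
\J_k=\{(a_0,\ldots,a_k)\in\R^{k+1}:\ a_0>0,\ a_1>\gamma,\ a_2<0\}.
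\end{equation}
\end{theorem}

\begin{corollary}\label{cor}
Let $(n,p)$ be as in Theorem \ref{th-main}, let $k\ge2$, and let $F$ be continuous on $(0,\infty)\times\R^k$. The inequality $F(N,N',\ldots,N^{(k)})\ge0$ holds for all $t>0$ and all initial probability densities in $\D$ if and only if
$$F(a_0,\ldots,a_k)\ge0\quad\hbox{whenever }a_0>0,\ a_1\ge\gamma,\ a_2\le0.$$
In particular, every derivative of order at least three of $H_p$, and of $N_{p,\mu}$ for each $\mu\ne0$, takes both signs on this class of solutions.
\end{corollary}
\begin{proof}
Sufficiency follows from \eqref{eq-ST}. For necessity, let $t\to0$ and use \eqref{eq-main} and the continuity of $F$. The last assertion holds because $H_p$ and $N_{p,\mu}$ are smooth functions of $N$ with nonzero derivative.
\end{proof}

The next theorem shows that $p_*$ cannot be lowered for $n=1$.

\begin{theorem}\label{th-one}
Let $n=1$, $1/3<p\le p_*$, $p\ne1$, and let $f\in\D$ be a probability density. Then, for all $t\ge0$,
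\begin{equation}\label{eq-third}
\frac{\dd^3}{\dd t^3}H_p>0,\qquad\hbox{and}\qquad\frac{\dd^3}{\dd t^3}N_{p,\mu}>0\quad\hbox{for }0<\mu\le1-\frac{5p}6.
\end{equation}
If $p<1$, then $I_1$ is moreover log-convex in $t$. Consequently, for $n=1$ and each $k\ge3$, equality \eqref{eq-main} holds if and only if $p>p_*$.
\end{theorem}

The range of $\mu$ in \eqref{eq-third} is nonempty, since $p_*<6/5$. Our last theorem needs no further restriction on the parameters.

\begin{theorem}\label{th-all}
There is an absolute constant $k_0$ such that $\J_k=\J_{k_0}\times\R^{k-k_0}$ for all $k\ge k_0$, all $n\ge1$ and all $p>n/(n+2)$, $p\ne1$.
\end{theorem}

\subsection{Simplify the third order form with the constraints}

Let $n=1$. The computations of this subsection hold on $\R$ for solutions with data in $\D$, and over one period for periodic solutions. Put
$$v=u^{p-1},\qquad v_j=\partial_x^jv,\qquad d=\frac1{p-1},\qquad c=2d+\frac32.$$
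Then $v_t=p(vv_2+d\,v_1^2)$. We use the three monomials
$$m_1=vv_3,\qquad m_2=v_1v_2,\qquad m_3=v_1^3/v,$$
and the following three constraints, each of which has integral zero:
\begin{align*}
R_1&=(v^{d+1}v_1v_2^2)_x=v^d\big(vv_2^3+2m_1m_2+(d+1)m_2^2\big),\\
R_2&=(v^dv_1^3v_2)_x=v^d\big(m_1m_3+3m_2^2+d\,m_2m_3\big),\\
R_3&=(v^{d-1}v_1^5)_x=v^d\big(5m_2m_3+(d-1)m_3^2\big).
\end{align*}
Define $K_k$ by $I_k=p^2d^2(2p)^{k-1}K_k$. By the definition of $I_1$ and by \eqref{eq-I12},
$$K_1=\int v^dv_1^2,\qquad K_2=\int v^{d+1}v_2^2.$$

\begin{lemma}\label{lm-sos}
Put $\lambda_0=(4d+3)(2d+1)/24$ and $b=(1-d)/5$. For every real $\lambda$,
\begin{equation}\label{eq-sos}
K_3=\int v^d\Big(W_\lambda^2+6(\lambda-\lambda_0)(m_2-bm_3)^2+h(\lambda)m_3^2\Big),
\end{equation}
where $W_\lambda=m_1+cm_2+\lambda m_3$ and $h(\lambda)=6(\lambda-\lambda_0)b^2-(2d+3)b\lambda-\lambda^2$.
\end{lemma}
\begin{proof}
We have $\partial_tv_2=p\big(vv_4+2(d+1)v_1v_3+(2d+1)v_2^2\big)$. Differentiate $K_2$ and integrate the term containing $v_4$ by parts. This gives
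$$\frac1pK_2'=\int v^d\big(-2m_1^2+2d\,m_1m_2+d(d+1)m_2^2+(5d+3)vv_2^3\big).$$
Subtracting $d\int R_1$ and using $K_2'=-2pK_3$, we get
$$K_3=\int v^d(m_1^2-c\,vv_2^3).$$
Now add $\int(cR_1+2\lambda R_2)$. Since $c(c-d-1)=6\lambda_0$ and $2(c-d)=2d+3$, we obtain
$$K_3=\int v^d\big(W_\lambda^2+6(\lambda-\lambda_0)m_2^2-(2d+3)\lambda m_2m_3-\lambda^2m_3^2\big).$$
Finally, $R_3$ gives $\int v^dm_2m_3=b\int v^dm_3^2$, and \eqref{eq-sos} follows.
\end{proof}

For $\lambda=\lambda_0$, formula \eqref{eq-sos} becomes
\begin{equation}\label{eq-key}
K_3=\int v^d\big(W_{\lambda_0}^2+h_0m_3^2\big),\qquad h_0=\frac{\lambda_0}{120}(8d^2-26d-87).
\end{equation}
The positive root of the last factor is $d_*=(13+\sqrt{865})/8=5.30\ldots$, and $p_*=1+1/d_*$. Thus, for $p>1$, we have $h_0<0$ exactly when $p>p_*$.

\subsection{Proof of Theorem \ref{th-main}}

By Theorem \ref{th-proc} and Lemma \ref{lm-fail}(a), it suffices to show that order three fails in the following two cases.

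\medskip
{\bf Case 1:} $n=1$ and $p>p_*$. Here $0<d<d_*$ and $h_0<0$. We choose $v$ so that the square in \eqref{eq-key} vanishes. Let $q(z)$, $z>0$, solve the Euler equation
$$z^2q''+czq'+2\lambda_0q=0,\qquad q(1)=0,\quad q'(1)=1.$$
Let $v$ solve $v_2=\frac12q'(v)$ with $v(0)=1$ and $v_1(0)=0$. Then $v$ is even and nonconstant, $v_1^2=q(v)$, and $v_3=\frac12q''(v)v_1$. Hence
$$W_{\lambda_0}=\frac{v_1}{2v}\big(v^2q''(v)+cvq'(v)+2\lambda_0q(v)\big)=0.$$
The behavior of $v$ depends on the indicial polynomial $\pi(r)=r^2+(c-1)r+2\lambda_0$.

{\bf Case 1.1:} The roots of $\pi$ are not real. Then $q$ has a first zero $z_1>1$, and this zero is simple. So $v$ oscillates periodically between $1$ and $z_1$. By \eqref{eq-key}, the profile $g=v^d$ has $\bar I_3(g)<0$.

{\bf Case 1.2:} The roots $r_2\le r_1$ are real. They are negative, and
$$q(z)=\frac{z^{r_1}-z^{r_2}}{r_1-r_2}\quad\hbox{or, if }r_1=r_2,\quad q(z)=z^{r_1}\log z.$$
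So $q$ is positive and bounded on $(1,\infty)$. Thus $v$ is defined on $\R$ and increases to infinity on $(0,\infty)$. A direct calculation gives
$$\pi(2b)=\frac{8d^2+334d+183}{300}>0,\qquad 2b>-d-\frac14=\frac{r_1+r_2}2.$$
Hence $r_1<2b=2(1-d)/5$, which implies
\begin{equation}\label{eq-cost}
V^{d-1}q(V)^{5/2}\to0\quad\hbox{as }V\to\infty.
\end{equation}

We use \eqref{eq-cost} to truncate $v$. For large $R$, put $V=v(R)$ and $L=V/\sqrt{q(V)}$. The function $\tilde v(y)=v(R+Ly)/V$ solves
$$\tilde v'=\sqrt{q(V\tilde v)/q(V)},\qquad\tilde v(0)=1.$$
As $R\to\infty$, we have $q(Vz)/q(V)\to z^{r_1}$ smoothly on compact subsets of $(0,\infty)$. Since $r_1<0$, the function $\tilde v$ stays bounded in $C^3[0,1]$. Also $\tilde v\ge1$ there.

On $[R,R+L]$, replace $v$ by $V\big(1+\chi(y)(\tilde v(y)-1)\big)$, with $\chi$ as in section \ref{sec-reg}. Make the symmetric change on $[-R-L,-R]$. The resulting function on $[-R-L,R+L]$ extends to a smooth positive periodic function. The two modified intervals contribute
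$$O(V^{d+4}L^{-5})=O\big(V^{d-1}q(V)^{5/2}\big)=o(1)$$
to \eqref{eq-key}. The interval $[-R,R]$ contributes at most $h_0\int_{-1}^1v^dm_3^2$, which is a fixed negative number. So $K_3<0$ for large $R$, and order three fails.

\medskip
{\bf Case 2:} $n\ge4$ and $p=1-1/n$. Here $\mu_0=1$, $N=I_0$, $N''=-I_2/n$ and $N'''=I_3/n$. Suppose that order three does not fail. By Lemma \ref{lm-fail}(b), $N'''\ge0$ at all times for every probability density in $\D$. Thus
\begin{equation}\label{eq-taylor}
N(1)\ge N'(0)+\tfrac12N''(0).
\end{equation}

Take the datum \eqref{eq-fast} with $J$ equal masses, divided by its integral. As $\delta\to0$, we have $N'(0)\to\gamma J^{2/n}$. Near each $x_j$ the Hessian of $P$ is a multiple of the identity, so the factor $|\nabla^2P|^2-\frac1n(\Delta P)^2$ in \eqref{eq-I12} vanishes there. By \eqref{eq-outer}, $N''(0)=O(\delta^{n-3})\to0$. Hence \eqref{eq-taylor} gives
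$$\liminf_{\delta\to0}N(1)\ge\gamma J^{2/n}.$$

On the other hand, let $\Theta=\int(1+|x|^2)u\ge1$. Then $\Theta'=2nN$, and H\"older's inequality gives
$$N\le\Theta^p\Big(\int(1+|x|^2)^{1-n}\,\dd x\Big)^{1/n}\le C_n\Theta.$$
So $N(1)\le C_ne^{2nC_n}\Theta(0)$. The points $x_j$ lie in the unit ball, and $f_\delta=\delta^n|x|^{-2n}$ outside it. Therefore $\limsup_{\delta\to0}\Theta(0)\le2$. We conclude that $\gamma J^{2/n}\le2C_ne^{2nC_n}$ for every $J$, which is absurd. \qed

\subsection{Comparison with existing results}

The results of \cite{ST,GYG} are inequalities of order at most two. In the ranges of Theorem \ref{th-main}, Corollary \ref{cor} is their converse, and it covers all orders and all continuous nonlinear expressions. For example, \cite{GYG} verifies the concavity of $N_{p,\mu}$ for $(n,p,\mu)=(2,11/5,2)$. For this pair $(n,p)$, no $\mu\ne0$ gives a sign to a higher derivative.

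The question in \cite{DT} concerns the second moment $\Theta$. It asks whether suitable powers of the higher derivatives $\Theta^{(j)}$ are concave or convex, as happens for $j=0$ and $j=1$. Since $\Theta^{(j)}$ is a nonzero constant multiple of $I_{j-1}$, the second derivative of $|\Theta^{(j)}|^\sigma$ contains $I_{j+1}$ linearly. Its coefficient is nonzero if $\sigma\neq0$ and $I_{j-1}\ne0$. So, in the ranges of Theorem \ref{th-main}, the answer is negative for every $j\ge2$ and every $\sigma\ne0$.

The higher order results in \cite{CG,GYG2,LNW,WYG} and the counterexamples in \cite{GS,Zou1,Zou2} all concern the linear heat equation. Theorem \ref{th-one} extends the third order inequality of \cite{CG} to its exact range of nonlinear diffusions, and the log-convexity theorem of \cite{LNW} to fast diffusion. As $p\to1$, we have $h_0/d^4\to1/45$, which is the coefficient in the formula of Cheng--Geng.

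Some of our tools are borrowed. Lemma \ref{lm-sos} is an instance of the systematic integration by parts of J\"ungel--Matthes~\cite{JM}, who applied it to the porous medium equation and to functionals containing derivatives; see also \cite{CG,GYG}. Such a calculation by itself gives a sufficient condition. Case 1 above supplies the necessity. Zou--Fan--Gao--Wang~\cite{Zou1,Zou2} transferred periodic counterexamples to $\R^n$ for $p=1$, using a Gaussian envelope. The two-frequency datum in section \ref{sec-all} is the one used for $p=1$ in \cite{Zou2}.

\subsection{Proof of Theorem \ref{th-one}}

Put $Z=\int v^{d-1}v_1^4$ and
$$\lambda_1=\frac{d(2d+1)}6=\lambda_0-\frac{2d+1}8.$$
Integration by parts gives
$$\int v^dv_1^2v_2=-\frac d3Z,\qquad\int v^{d+1}v_1v_3=-K_2+\frac{d(d+1)}3Z.$$
The first identity and the Cauchy--Schwarz inequality imply $Z\le9K_2/d^2$. The two identities together give
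$$\int v^dv_1W_\lambda=-K_2+(\lambda-\lambda_1)Z.$$
If $\lambda\ge\lambda_0$ and $h(\lambda)\ge0$, then \eqref{eq-sos} and the Cauchy--Schwarz inequality yield
\begin{equation}\label{eq-CS}
K_1K_3\ge K_1\int v^dW_\lambda^2\ge\big(K_2-(\lambda-\lambda_1)Z\big)^2.
\end{equation}

Next put $\sigma=\mu+p-1$. Differentiating $N_{p,\mu}=I_0^{-\mu/(p-1)}$ three times, we find
$$N_{p,\mu}'''=\mu N_{p,\mu}\Big(\frac{I_1}{I_0}\Big)^3G,\qquad G=\frac{K_1K_3}{K_2^2}X^2-3\sigma X+\sigma(\sigma+p-1).$$
For $\mu=0$, the same expression $G$ satisfies $H_p'''=(I_1/I_0)^3G$. So we have to prove $G>0$ for $p-1\le\sigma\le p/6$. By the CREP, $X\ge X_0=2p$.

{\bf Case 1:} $1<p\le p_*$. Then $d\ge d_*>5$ and $h_0\ge0$, so we may take $\lambda=\lambda_0$. We have
$$0\le(\lambda_0-\lambda_1)Z\le\frac{9(2d+1)}{8d^2}K_2\le\frac12K_2.$$
By \eqref{eq-CS}, $K_1K_3\ge K_2^2/4$. Since $0<\sigma\le p/6\le X/12$,
$$G\ge X\Big(\frac X4-3\sigma\Big)+\sigma(\sigma+p-1)>0.$$

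{\bf Case 2:} $1/3<p<1$. Then $d<-1$, so $\lambda_1>\lambda_0$. Moreover
$$h(\lambda_1)=\frac{2d+1}{900}\Big(10d^3-(22d^2+36d+27)\Big)>0,$$
because the inner quadratic has negative discriminant. Taking $\lambda=\lambda_1$ in \eqref{eq-CS} gives $K_1K_3\ge K_2^2$. This is $I_1I_3\ge I_2^2$, the log-convexity of $I_1$. If $\sigma\le0$, then $G\ge X^2>0$. If $0<\sigma\le p/6$, then
$$G\ge X(X-3\sigma)-\sigma\ge3p^2-p/6>0.$$

This proves \eqref{eq-third}. The inequality $H_p'''>0$ is incompatible with \eqref{eq-main} for $k\ge3$. Together with Theorem \ref{th-main}, this gives the last assertion. \qed

\subsection{Proof of Theorem \ref{th-all}}\label{sec-all}

We first show that, for each $p>0$, including $p=1$, some order fails at $(1,p)$. Suppose not. Let $g$ be the periodic solution with datum $1+s(\cos x+\cos2x)$, where $s>0$ is small. Use the time $\tau=pt$, and write $\langle\cdot\rangle$ for the mean. By our supposition, the function
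$$F(\tau)=p^{-2}\bar I_1(g)=\langle g^{2p-3}g_x^2\rangle$$
is completely monotone. By Bernstein's theorem, $F(\tau)=\int_0^\infty e^{-\lambda\tau}\rho(\dd\lambda)$ for a positive measure $\rho$. Hence
\begin{equation}\label{eq-bern}
(\partial_\tau+2)^2(\partial_\tau+8)^2F\ge0
\end{equation}
for $\tau>0$, and by continuity also at $\tau=0$.

Expand $g=1+sw_1+s^2w_2+O(s^3)$. Then $w_1=e^{-\tau}\cos x+e^{-4\tau}\cos2x$, and
$$\partial_\tau w_2=\partial_x^2w_2+\frac{p-1}2\partial_x^2(w_1^2),\qquad w_2|_{\tau=0}=0.$$
The coefficients of $\cos x$ and $\cos2x$ in $w_2$ are therefore
$$\frac{p-1}8(e^{-5\tau}-e^{-\tau})\qquad\hbox{and}\qquad\frac{p-1}2(e^{-4\tau}-e^{-2\tau}).$$
Also $\langle w_1(\partial_xw_1)^2\rangle=\frac34e^{-6\tau}$. It follows that
\begin{align*}
F&=s^2\langle(\partial_xw_1)^2\rangle+s^3\big(2\langle\partial_xw_1\,\partial_xw_2\rangle+(2p-3)\langle w_1(\partial_xw_1)^2\rangle\big)+O(s^4)\\
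&=s^2\Big(\frac12e^{-2\tau}+2e^{-8\tau}\Big)+s^3\Big((p-1)\big(2e^{-8\tau}-\tfrac18e^{-2\tau}\big)-\frac{3(p+1)}8e^{-6\tau}\Big)+O(s^4).
\end{align*}
This expansion can be differentiated in $\tau$, since $g$ is smooth in $(s,x,\tau)$. At $\tau=0$, the left side of \eqref{eq-bern} equals $-24(p+1)s^3+O(s^4)$. This is negative for small $s$, a contradiction.

By Lemma \ref{lm-fail}(a), the sets $U_k=\{p>0:\hbox{order $k$ fails at }(1,p)\}$ are open and increase with $k$. We have just shown that they cover $(0,\infty)$. So one of them, say $U_{k_0+1}$ with $k_0\ge2$, contains the compact interval $[1/3,p_*]$. It also contains $(p_*,\infty)\subset U_3$. Since $n/(n+2)\ge1/3$, order $k_0+1$ fails at every pair $(n,p)$ in the statement. Theorem \ref{th-proc} completes the proof. \qed

\section{Conclusion}

For $p>p_*$ in every dimension, and for $p$ at or slightly above $1-1/n$ when $n\ge4$, the CREP and the isoperimetric inequality imply every continuous autonomous differential inequality satisfied by the R\'enyi entropy along \eqref{eq-heat}. In dimension one, an additional inequality exists exactly when $1/3<p\le p_*$, and it already appears at order three.

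Two questions are left open. For $n\ge2$, we do not know the full set of exponents $p\le p_*$ at which order three fails. Also, the constant $k_0$ of Theorem \ref{th-all} comes from a compactness argument, and we have no numerical bound for it. Our results do not exclude inequalities that involve $t$ explicitly, or that hold only for special classes of densities, such as the inequality of \cite{Tos} for log-concave densities when $p=1$.

\begin{thebibliography}{99}
\bibitem{CG} F. Cheng and Y. Geng, Higher order derivatives in Costa's entropy power inequality, {\em IEEE Trans. Inform. Theory} 61 (2015), 5892--5905.
\bibitem{Costa} M. H. M. Costa, A new entropy power inequality, {\em IEEE Trans. Inform. Theory} 31 (1985), 751--760.
\bibitem{DT} J. Dolbeault and G. Toscani, Nonlinear diffusions: extremal properties of Barenblatt profiles, best matching and delays, {\em Nonlinear Anal.} 138 (2016), 31--43; arXiv:1501.03646.
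\bibitem{GS} Y. Gu and M. Sellke, A counterexample to the Gaussian completely monotone conjecture, arXiv:2605.11656, 2026.
\bibitem{GYG} L. Guo, C.-M. Yuan and X.-S. Gao, A generalization of the concavity of R\'enyi entropy power, arXiv:2103.06650, 2021.
\bibitem{GYG2} L. Guo, C.-M. Yuan and X.-S. Gao, Lower bounds on multivariate higher order derivatives of differential entropy, {\em Entropy} 24 (2022), 1155.
\bibitem{HP} M. A. Herrero and M. Pierre, The Cauchy problem for $u_t=\Delta u^m$ when $0<m<1$, {\em Trans. Amer. Math. Soc.} 291 (1985), 145--158.
\bibitem{JM} A. J\"ungel and D. Matthes, An algorithmic construction of entropies in higher-order nonlinear PDEs, {\em Nonlinearity} 19 (2006), 633--659.
\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'tseva, {\em Linear and Quasilinear Equations of Parabolic Type}, Amer. Math. Soc., 1968.
\bibitem{LNW} M. Ledoux, C. Nair and Y. N. Wang, Log-convexity of Fisher information along heat flow, manuscript, 2021.
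\bibitem{Morrey} C. B. Morrey, On the analyticity of the solutions of analytic non-linear elliptic systems of partial differential equations, I, {\em Amer. J. Math.} 80 (1958), 198--218.
\bibitem{ST} G. Savar\'e and G. Toscani, The concavity of R\'enyi entropy power, {\em IEEE Trans. Inform. Theory} 60 (2014), 2687--2693; arXiv:1208.1035.
\bibitem{Tos} G. Toscani, A concavity property for the reciprocal of Fisher information and its consequences on Costa's EPI, {\em Physica A} 432 (2015), 35--42.
\bibitem{Vaz} J. L. V\'azquez, {\em The Porous Medium Equation: Mathematical Theory}, Oxford University Press, 2007.
\bibitem{WYG} H. Wu, L. Yu and L. Guo, On the complete monotonicity of R\'enyi entropy, arXiv:2312.01819, 2023.
\bibitem{Zou1} J. Zou, L. Fan, J. Gao and J. Wang, A hexagonal counterexample to log-convexity of Fisher information along the heat flow, arXiv:2605.18081, 2026.
\bibitem{Zou2} J. Zou, L. Fan, J. Gao and J. Wang, An explicit family of log-concave counterexamples to the Gaussian completely monotone conjecture, arXiv:2608.30275, 2026.
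\end{thebibliography}

\end{document}
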